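# The Scope of Doubly Robust Difference-in-Differences Inference with Analytic Working Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A difference-in-differences estimator is doubly robust for inference if its influence function needs no correction for first-step estimation, whichever of its two working models is correct. Sant'Anna and Zhao (2020) obtain this property for a logistic propensity score and a linear outcome model with the same regressors. We determine how far their result extends.

We consider identified, nondegenerate, real-analytic parametric models, one of which depends on at least two continuous covariates in the sense of a rank condition. We ask that the property hold locally uniformly, for every covariate distribution on a compact convex set. Some estimator then has the property if and only if both models are single-index models in a common vector of regressors, with increasing and surjective links that may depend on the covariates. This holds with panel data and with stationary repeated cross-sections. Within this class, period-specific logit, probit or exponential outcome models cannot be paired with any propensity score model, however many parameters are added.

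We also prove a coverage bound that needs no uniformity. It applies, for example, to these outcome models with panel data and a logistic score linear in two or more covariates. The uncorrected confidence interval then has worst-case asymptotic coverage zero over laws with a correctly specified trend, for any center and any first steps that estimate the trend consistently.

## 1 Introduction

Difference-in-differences (DID) studies often assume parallel trends only after conditioning on covariates. Estimating the average treatment effect on the treated (ATT) then calls for a model of the propensity score or of the comparison group's trend. Doubly robust estimators use both models and are consistent if either is correct. Their asymptotic variance is less robust. When one model is wrong, estimating the other usually adds a term to the influence function.

Sant'Anna and Zhao (2020), henceforth SZ, show that a suitable choice of first-step estimators sometimes removes this term. They call the resulting estimators *doubly robust for inference*. Their construction uses a logistic score, linear outcome regressions and the same regressors in each model, and their Remark 2 warns that it may not generalize. These restrictions bind in practice. A researcher may want earnings in logs in one model and in levels in the other, or a logit model for employment in each period. In this paper we ask which restrictions could be lifted by a better estimator.

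First, we characterize the working models for which the property is attainable. We allow any pair of identified, nondegenerate analytic models on a compact convex covariate set, provided that one of them depends on at least two continuous covariates (Assumptions 2 and 3). We allow any estimator whose linear representation holds locally uniformly. The property is attainable for all covariate distributions exactly when, after reparametrization, the odds of treatment and the trend are

$$r(x;\gamma)=R(x,z(x)'\gamma),\qquad \mu(x;\beta)=G(x,z(x)'\beta),$$

with the same $z$ and with increasing, surjective links. Thus the logistic and identity links can be replaced, but the index structure and the common regressors cannot. A local version of the restriction already follows from designs with positive densities and arbitrarily mild misspecification. With a single covariate, the characterization is false.

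Second, we draw a consequence specific to DID. A trend is the difference of two outcome regressions. If these are index models with an analytic, nonpolynomial link, then no trend model in our class that contains their differences permits double robustness for inference.

Third, we show that the failure can be severe. Take panel data and a logistic score linear in $d\ge2$ covariates. Suppose that the parameter derivatives of an analytic trend model span a space of dimension at least $d+1$ that is not a multiple of the affine functions. For every large $K$, there is then a law with a correct trend model and odds at most $K$ under which the uncorrected interval has lower limiting coverage $O(K^{-1/2})$. This holds for any center, any estimator of the score, and any consistent estimator of the trend.

**Related literature:** The closest work is Vermeulen and Vansteelandt (2015), on which SZ build; see also Kim and Haziza (2014). They remove the estimation effect by solving calibration equations, which can be written down for any two models of equal dimension. Tan (2020), Smucler, Rotnitzky and Robins (2019) and Ghosh and Tan (2022) develop the idea in high dimensions, working with generalized linear models in a common vector of regressors. These papers give sufficient conditions, and we are not aware of an earlier converse. The sufficiency half of our theorem adapts their constructions. The necessity half and the coverage bound are our contributions.

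Shook-Sa et al. (2025) and Wu et al. (2025) show that uncorrected variance estimators fail with conventional first steps. Our results concern all first steps. Benkeser et al. (2017) and van der Laan, Luedtke and Carone (2024) use "doubly robust inference" for asymptotic linearity with nonparametric first steps and a corrected influence function, which is a different property. Rotnitzky, Smucler and Robins (2021) characterize a class of *parameters* that admit doubly robust estimation. We fix the parameter and characterize the *models*.

Our proofs borrow from geometry. The sign condition in Lemma A.2 resembles the oriented matroid conditions of Müller, Hofbauer and Regensburger (2019), and the contrast between one and two covariates recalls Mairhuber (1956). The planar case of Lemma A.3 is a form of the local fundamental theorem of projective geometry; see Shiffman (1995). Lemma A.4 is related to results of Pereira and Perrone (2010) on spaces of integrable one-forms. The reduction to three dimensions by projection from general points is classical. We prove these lemmas directly.

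**Organization of the paper:** Section 2 sets up the problem and states the characterization. Section 3 gives the estimators and the coverage bound. Section 4 treats common specifications, and Section 5 concludes. All proofs are in the appendices.

## 2 Difference-in-differences

### 2.1 Background

There are two periods. Let $Y_t$ be the outcome in period $t=0,1$, and let $D$ indicate treatment between the periods. The covariates $X$ take values in a compact convex set $\mathcal X\subset\mathbb R^d$ with nonempty interior $U$. Write $p(X)=P(D=1\mid X)$, $r_0=p/(1-p)$ and $\rho=\mathbb E[D]$. Sample averages are denoted by $\mathbb E_n$.

**Assumption 1.** The observations $W_1,\dots,W_n$ are iid. Either (a) $W=(Y_0,Y_1,D,X)$, or (b) $W=(Y,T,D,X)$, where $Y=Y_T$ and the period $T$ is independent of $(D,X)$, with $\lambda=P(T=1)\in(0,1)$. Outcomes have finite variance, and $p(X)$ is bounded away from zero and one.

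Case (a) is a panel and case (b) a stationary repeated cross-section. Fix either case and let $\mathcal P$ be the set of all laws satisfying Assumption 1. The bounds may depend on the law.

To treat the two cases together, put $\tilde Y=Y_1-Y_0$ in case (a) and $\tilde Y=(T-\lambda)Y/\{\lambda(1-\lambda)\}$ in case (b). The comparison group's trend is $m(X)=\mathbb E[\tilde Y\mid D=0,X]$. Conditional parallel trends does not restrict the observed law, and it identifies the ATT as $\tau=\mathbb E[\tilde Y-m(X)\mid D=1]$. For bounded functions $r$ and $\mu$ of $X$, iterated expectations give

$$\mathbb E\big[\{D-(1-D)r\}(\tilde Y-\mu)-D\tau\big]=\mathbb E\big[(1-D)(r_0-r)(m-\mu)\big].\tag{2.1}$$

The researcher has a model $r_\gamma=r(\cdot\,;\gamma)>0$ for the odds and a model $\mu_\beta=\mu(\cdot\,;\beta)$ for the trend. The parameter sets $\Gamma\subset\mathbb R^{k_\gamma}$ and $B\subset\mathbb R^{k_\beta}$ are open and connected. A dot denotes the gradient in the parameter.

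**Assumption 2.** Each of the two models, written $f(x;\theta)$ with $\theta\in\Theta$, satisfies the following.

(i) It is real-analytic on an open set containing $\mathcal X\times\Theta$.

(ii) For every $\theta$, the components of $\dot f(\cdot\,;\theta)$ are linearly independent functions and have no common zero in $\mathcal X$.

(iii) If $f(\cdot\,;\theta_j)\to f(\cdot\,;\theta)$ in $L^2(\mathcal X)$, then $\theta_j\to\theta$.

**Assumption 3.** For at least one of the two models, the matrix $[\dot f,\ \partial\dot f/\partial x']$ has rank at least three at some $(x,\theta)$.

Assumption 2 asks for smoothness, nondegeneracy and identification. It imposes no index structure and no relation between the models. Assumption 3 holds, for example, if the trend or the log odds contains an additive term $\theta_0+\theta_1x_1+\theta_2x_2$ whose coefficients appear nowhere else.

### 2.2 Double robustness for inference

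Let $\mathcal M\subset\mathcal P$ be the set of laws under which at least one model is correct. An *uncorrected influence function* is a function

$$\eta(W)=\frac{\{D-(1-D)r(X;\gamma)\}\{\tilde Y-\mu(X;\beta)\}-D\tau}{\rho}+(T-\lambda)\,a(D,X).\tag{2.2}$$

The last term is absent with panel data. With repeated cross-sections, $a$ is any square-integrable function. It accommodates arbitrary working models for outcome levels in either group.

The influence functions in Theorems 2 and 3 of SZ have this form. Normalizing the weights is also covered whenever the log odds has a free intercept, since it only changes $\gamma$.

Write $P_n\to P$ if $\|dP_n/dP-1\|_\infty\to0$.

**Definition 1.** An estimator $\hat\tau$ is *doubly robust for inference* if every $P\in\mathcal M$ has an uncorrected influence function $\eta_P$, with parameters $(\gamma_P,\beta_P)$, such that:

(a) $r_{\gamma_P}=r_0$ a.s. if the odds model is correct, and $\mu_{\beta_P}=m$ a.s. if the trend model is correct;

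(b) whenever $P_n\to P$ within $\mathcal M$, the variables $\eta_{P_n}^2$ are uniformly integrable under $P_n$, and

$$\sqrt n\,\{\hat\tau-\tau(P_n)\}=\frac1{\sqrt n}\sum_{i=1}^n\eta_{P_n}(W_i)+o_{P_n}(1).\tag{2.3}$$

For constant sequences, (2.3) is the property that SZ establish. We add local uniformity under a strong notion of convergence, and their panel estimator meets this requirement by Proposition 2. The definition does not require $\hat\tau$ to be a plug-in or two-step estimator. By (2.1), $\mathbb E_P[\eta_P]=0$.

### 2.3 Characterization of the working models

Call the two models a *common-index pair* if $k_\gamma=k_\beta=k$ and, after analytic diffeomorphisms of $\Gamma$ and of $B$ onto $\mathbb R^k$,

$$r(x;\gamma)=R(x,z(x)'\gamma),\qquad\mu(x;\beta)=G(x,z(x)'\beta).\tag{2.4}$$

Here $z$, $R$ and $G$ are analytic. For each $x$, the links $R(x,\cdot)$ and $G(x,\cdot)$ have positive derivatives and map $\mathbb R$ onto $(0,\infty)$ and onto $\mathbb R$, respectively.

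**Theorem 1.** *Let Assumptions 1–3 hold. With either panel or repeated cross-section data, an estimator that is doubly robust for inference exists if and only if the working models are a common-index pair.*

The idea behind necessity is as follows. If the odds model is correct, its estimation effect vanishes only when

$$\mathbb E[(1-D)\,\dot r_\gamma\,(m-\mu_{\beta_P})]=0.$$

A symmetric equation holds if the trend model is correct. These equations must have solutions that move continuously with the law. This prevents the determinant of their Jacobian from changing sign as the covariate distribution varies. Concentrating that distribution near $k$ points shows that $\dot r_\gamma$ and $\dot\mu_\beta$ orient all $k$-tuples of points consistently. With two or more covariates, they must then agree up to a linear map and a scalar multiplier. Finally, a family of *gradients* can behave in this way only if it comes from an index model.

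Surjectivity of the links reflects the unrestricted range of the true odds and trends in $\mathcal P$. The next result shows that the index structure needs neither gross misspecification nor discrete designs. Call $\mathcal N\subset\mathcal P$ open if $P_n\to P\in\mathcal N$ implies $P_n\in\mathcal N$ for large $n$.

**Proposition 1.** *Let Assumptions 1–3 hold, and let $\mathcal N$ be any open set containing the laws under which both models are correct. Let $\mathcal M_0$ consist of the laws in $\mathcal M\cap\mathcal N$ with bounded outcomes and a continuous, positive covariate density on $\mathcal X$. Suppose that Definition 1 holds with $\mathcal M_0$ in place of $\mathcal M$.*

*Then $k_\gamma=k_\beta$, and there is a single $z$ with the following property. Near each of its parameter values, each model can be reparametrized to have the form (2.4) with an increasing link.*

**Remark 1.** Theorem 1 concerns the representation (2.3) within fixed, identified models. It does not preclude valid inference through sandwich or bootstrap standard errors. Nor does it cover enlarged models that violate Assumption 2, such as those obtained by adding estimated gradients as regressors.

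**Remark 2.** If there are also discrete covariates, one can restrict attention to laws supported on a single cell. The necessity part of Theorem 1 then applies within each cell where the restricted models have parametrizations satisfying Assumptions 2 and 3.

## 3 Estimation and inference

### 3.1 Estimators for common-index pairs

For a common-index pair, solve in turn

$$\begin{aligned}
\mathbb E_n\big[(1-D)\,z(X)\,\{\tilde Y-\mu(X;\tilde\beta)\}\big]&=0,\\
\mathbb E_n\big[\{D-(1-D)r(X;\hat\gamma)\}\,\dot\mu(X;\tilde\beta)\big]&=0,\\
\mathbb E_n\big[(1-D)\,\dot r(X;\hat\gamma)\,\{\tilde Y-\mu(X;\hat\beta)\}\big]&=0,\\
\mathbb E_n\big[\{D-(1-D)r(X;\hat\gamma)\}\{\tilde Y-\mu(X;\hat\beta)\}-D\hat\tau\big]&=0.
\end{aligned}\tag{3.1}$$

To handle collinearity, restrict the coefficients to the span of the vectors $z(X_i)$ in the comparison sample. With repeated cross-sections, replace $\lambda$ by $\mathbb E_n[T]$. Set $\hat\tau=0$ if there is no solution.

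**Proposition 2.** *Under Assumption 1, the estimator defined by (3.1) is doubly robust for inference for every common-index pair.*

With panel data, a logistic score and a linear trend, (3.1) gives the improved estimator of SZ. Its second line is then the tilting estimator of Graham, Pinto and Egel (2012). The use of a preliminary fit for nonlinear links follows Smucler et al. (2019) and Ghosh and Tan (2022).

### 3.2 Coverage of uncorrected intervals

We now drop all regularity requirements on the estimator and look only at coverage. Consider panel data. Given estimators $(\hat\tau,\hat\gamma,\hat\beta)$, put

$$\hat w_1=\frac{D}{\mathbb E_n[D]},\qquad \hat w_0=\frac{(1-D)r(X;\hat\gamma)}{\mathbb E_n[(1-D)r(X;\hat\gamma)]},$$

$$\hat V=\mathbb E_n\Big[\big\{(\hat w_1-\hat w_0)(\tilde Y-\mu(X;\hat\beta))-\hat w_1\hat\tau\big\}^2\Big].$$

This is the variance formula that SZ use for their improved estimator. For a fixed critical value $c>0$, the *uncorrected interval* is $CI_n=\hat\tau\pm c(\hat V/n)^{1/2}$.

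Let $\mathcal T_\beta$ be the span of the components of $\dot\mu_\beta$, and let $\mathcal A$ be the space of affine functions of $x$.

**Theorem 2.** *Let Assumption 1(a) hold with $d\ge2$, and let $r(x;\gamma)=R(\gamma_0+x'\gamma_1)$ with $R$ positive and increasing. Let the trend model satisfy Assumption 2(i). Suppose that, for some $\beta$, $\dim\mathcal T_\beta\ge d+1$ and $\mathcal T_\beta\ne w\mathcal A$ for every function $w$.*

*Let $\hat\tau$ and $\hat\gamma$ be arbitrary. Let $\hat\beta$ satisfy $\mathbb E_n[\{\mu(X;\hat\beta)-m(X)\}^2]\to0$ in probability whenever the trend model is correct and outcomes are bounded.*

*Then, for every $K\ge K_0$, there is a law $P\in\mathcal P$ with a correct trend model, bounded outcomes and $1/2\le r_0\le K$, such that*

$$\liminf_{n\to\infty}P(\tau\in CI_n)\le CK^{-1/2}.$$

*The constants $C$ and $K_0$ depend only on the trend model, $\mathcal X$ and $c$.*

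The law in Theorem 2 does not change with $n$, and it satisfies strict overlap. The infimum of the pointwise asymptotic coverage over laws with a correct trend is therefore zero. By contrast, the logistic–linear interval of SZ has nominal limiting coverage at every law in its own $\mathcal M$ with positive asymptotic variance.

The proof places most comparison units at the vertices of a simplex. A monotone function of a linear index is largest at a vertex, so the fitted weights stay bounded for every $\hat\gamma$. The simplex is chosen so that its vertices carry almost no information about one direction of the trend model. The ATT is then hard to estimate, but $\hat V$ cannot reflect this.

## 4 Illustrations

### 4.1 Different regressors in the two models

**Corollary 1.** *Let $r_\gamma=\exp(Z'\gamma)$ and $\mu_\beta=V'\beta$ with unrestricted coefficients. Suppose that each of $Z(x)$ and $V(x)$ has linearly independent analytic components, including a constant, and that Assumptions 1 and 3 hold. Double robustness for inference is attainable if and only if*

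$$\operatorname{span}Z=\ell^{-1}\operatorname{span}V\quad\text{for some strictly positive }\ell\in\operatorname{span}V.$$

Thus the symmetric specification of SZ can be relaxed in exactly one way: all regressors may be divided by one positive linear combination of them. For instance, a trend linear in $(1,x_1,x_2)$ can be paired with a logit in $(1,1/x_1,x_2/x_1)$ when $x_1>0$.

**Example 1.** On $\mathcal X=[1,2]$, pair a logit in $(1,\log x_1)$ with a trend linear in $(1,x_1)$. This is not a common-index pair, because $\log x_1$ is not a ratio of affine functions. Yet double robustness for inference is attainable, as we verify in Appendix B. Hence Assumption 3 cannot be dropped from Theorem 1.

Now add a second covariate $x_2\in[1,2]$ linearly to both models. By Corollary 1, the property becomes unattainable. Theorem 2, applied in the coordinates $(\log x_1,x_2)$, shows that worst-case coverage with panel data falls to zero.

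### 4.2 Nonlinear outcome regressions

For binary or count outcomes, it is natural to use a link $H$ in each period. The implied trend model is

$$H(a_1+x'b_1)-H(a_0+x'b_0).\tag{4.1}$$

As in SZ, this model is called correct when the difference is correct, whether or not the two levels are.

**Corollary 2.** *Let Assumption 1 hold with $d\ge2$, and let $H$ be analytic on $\mathbb R$.*

*(a) If $H$ is not affine, (4.1) satisfies the conditions on the trend model in Theorem 2.*

*(b) Suppose that $H$ is not a polynomial. If a pair of models satisfies Assumptions 2 and 3 and its trend model contains all the functions (4.1), then no estimator is doubly robust for inference.*

Part (b) covers the logit, probit and exponential links. Model (4.1) has twice as many parameters as a logistic score, so one might try to equalize the dimensions by enlarging the models. No enlargement satisfying Assumptions 2 and 3 succeeds.

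## 5 Concluding remarks

Under Assumptions 1–3, locally uniform double robustness for inference is attainable exactly for common-index pairs. The shared regressors and index structure used in the literature are therefore necessary in this class, up to links that vary with the covariates. With other specifications, standard errors should account for the first steps, and Theorem 2 shows how much can be lost otherwise.

We have not classified the pairs that violate Assumption 3, and Example 1 shows that the answer is different there. We also leave open the characterization for nonanalytic models and for representations that hold only pointwise.

## Appendix A: Necessity

This appendix proves Proposition 1 and the "only if" part of Theorem 1. The "if" part is Proposition 2. Throughout, Assumptions 1–3 hold, and Definition 1 holds on $\mathcal M$ or on $\mathcal M_0$. We call a law *covered* if it belongs to the class in question.

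### A.1 Continuity and orthogonality

Let $Q$ be a finite nonzero measure on $\mathcal X$. Let $r_0>0$ and $m$ be continuous, and let $L>\sup|m|$. Define the *test law* $P(Q,r_0,m)$ as follows.

- The measures of $X$ on $\{D=0\}$ and on $\{D=1\}$ are $Q$ and $r_0Q$, both divided by $\int(1+r_0)\,dQ$.
- $Y_0=0$, and $Y_1\in\{-L,L\}$ has conditional mean $m(X)$ in both groups.
- With repeated cross-sections, $T$ is an independent fair coin.

Every test law has $\tau=0$. Within each family below we keep $Q$ and $L$ fixed, so uniform convergence of $(r_0,m)$ implies convergence of the laws. Let $\mathcal Q$ be the convex set of measures with a continuous, positive density on $\mathcal X$.

The first lemma uses standard arguments on regular estimators; see Bickel et al. (1993).

**Lemma A.1.** *Consider covered test laws with the same $Q$ and $L$.*

*(a) If $P_j\to P$, then $\eta_{P_j}\to\eta_P$ in $L^2(P)$. If also $Q\in\mathcal Q$, then $(\gamma_{P_j},\beta_{P_j})\to(\gamma_P,\beta_P)$.*

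*(b) The following equations hold:*

$$\int(m-\mu_{\beta_P})\,\dot r_\gamma\,dQ=0\quad\text{if }P=P(Q,r_\gamma,m),\tag{A.1}$$

$$\int(r_0-r_{\gamma_P})\,\dot\mu_\beta\,dQ=0\quad\text{if }P=P(Q,r_0,\mu_\beta).\tag{A.2}$$

*Proof.* (a) Suppose that $\|\eta_{P_j}-\eta_P\|_{L^2(P)}\ge\varepsilon$ along a subsequence. Thin and reindex it so that $n\|dP_n/dP-1\|_\infty\to0$. The laws of the sample under $P_n$ and $P$ then merge in total variation.

Put $g_n=\eta_{P_n}-\eta_P$. Subtracting (2.3) for the constant sequence from (2.3) for $P_n$ gives $\sqrt n\,\mathbb E_n[g_n]\to0$ in $P$-probability. On the other hand, $g_n^2$ is uniformly integrable under $P$, and

$$\sqrt n\,\mathbb E_P[g_n]=\sqrt n\,(\mathbb E_P-\mathbb E_{P_n})[\eta_{P_n}]\to0.$$

By Lindeberg's theorem, $\sqrt n\,\mathbb E_n[g_n]$ converges along a subsequence to a normal law with variance at least $\varepsilon^2$. This is a contradiction.

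Next, $\mathbb E_P[\eta_{P_j}\mid D=1,X]=(m-\mu_{\beta_{P_j}})/\rho(P_j)$, where $m$ is the trend under $P$. Also, at $D=0$ (and $T=1$), the difference between the values of $\eta_{P_j}$ at $Y_1=-L$ and $Y_1=L$ is a fixed nonzero multiple of $r_{\gamma_{P_j}}/\rho(P_j)$. The conditional probabilities of these events given $X$ are bounded below. Hence both fitted functions converge in $L^2(Q)$, and Assumption 2(iii) applies.

(b) For (A.1), fix $h$ and let $P_n=P(Q,r_{\gamma+h/\sqrt n},m)$, which is covered for large $n$. Since $\|dP_n/dP-1\|_\infty=O(n^{-1/2})$, the likelihood ratio of the sample has bounded second moment. By contiguity, the expansion at $P$ also holds under $P_n$.

Thus $\sqrt n\,\mathbb E_n[g_n]\to0$ in $P_n$-probability. Its variance tends to zero by (a), so its mean does too. This says that $\sqrt n\,\mathbb E_{P_n}[\eta_P]\to0$. By (2.1) and Definition 1(a),

$$\sqrt n\int(r_{\gamma+h/\sqrt n}-r_\gamma)(m-\mu_{\beta_P})\,dQ\to0.$$

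Since $h$ is arbitrary, (A.1) follows. The same argument with $P_n=P(Q,r_0,\mu_{\beta+h/\sqrt n})$ gives (A.2). ∎

### A.2 A sign condition

We use two classical facts from topology.

- *Invariance of domain.* A continuous injection from a nonempty open subset of $\mathbb R^a$ into $\mathbb R^b$ requires $a\le b$, and it is an open map when $a=b$.
- *Local degree.* A locally injective $C^1$ map from a connected open subset of $\mathbb R^k$ to $\mathbb R^k$ has constant local degree $+1$ or $-1$. This degree equals the sign of the Jacobian determinant wherever that determinant is nonzero.

For $Q\in\mathcal Q$, define

$$M_{Q,\gamma}(\beta)=\int\mu_\beta\,\dot r_\gamma\,dQ,\qquad N_{Q,\beta}(\gamma)=\int r_\gamma\,\dot\mu_\beta\,dQ.$$

For a map $s$ into $\mathbb R^k$, write $\Delta_s(x^1,\dots,x^k)=\det[s(x^1),\dots,s(x^k)]$.

**Lemma A.2.** *(a) We have $k_\gamma=k_\beta=k$. For every $(\gamma,\beta)$, the product $\Delta_{\dot r_\gamma}\Delta_{\dot\mu_\beta}$ does not take both signs on $\mathcal X^k$.*

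*(b) If Definition 1 holds on $\mathcal M$, all the maps $M_{Q,\gamma}$ and $N_{Q,\beta}$ are injective.*

*Proof.* (a) Fix $Q\in\mathcal Q$, $\gamma$ and $\beta$, and write $M=M_{Q,\gamma}$. For small $v\in\mathbb R^{k_\gamma}$, let

$$m_v=\mu_\beta+v'\Big(\int\dot r_\gamma\dot r_\gamma'\,dQ\Big)^{-1}\dot r_\gamma.$$

The law $P(Q,r_\gamma,m_v)$ is covered. Let $\sigma(v)$ be its parameter $\beta_P$. Then $\sigma(0)=\beta$. By Lemma A.1, $\sigma$ is continuous and $M(\sigma(v))=M(\beta)+v$. Hence $\sigma$ is injective, and $k_\gamma\le k_\beta$. Perturbing the odds instead gives $k_\beta\le k_\gamma$.

It follows that $\sigma$ is open, so $M$ is injective near $\beta$. Since $\beta$ is arbitrary, $M$ has a constant local degree $\epsilon(Q,\gamma)\in\{-1,1\}$. Its Jacobian is

$$J(Q,\gamma,\beta)=\int\dot r_\gamma\,\dot\mu_\beta'\,dQ.$$

The image of $M$ is open, so Sard's theorem gives some $\beta$ with $\det J\ne0$. At that $\beta$, the sign persists under small changes of $(Q,\gamma)$. Thus $\epsilon$ is locally constant along segments in $\mathcal Q$ and paths in $\Gamma$. It is therefore constant, and $\epsilon\det J\ge0$ everywhere.

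Now let $Q$ converge weakly to $\sum_{i=1}^k\delta_{x^i}$. In the limit, $\det J$ equals $\Delta_{\dot r_\gamma}\Delta_{\dot\mu_\beta}$ at $(x^1,\dots,x^k)$.

(b) Suppose that $M(\beta_0)=M(\beta_1)$. Along the laws $P(Q,r_\gamma,(1-u)\mu_{\beta_0}+u\mu_{\beta_1})$, $u\in[0,1]$, the parameter $\beta_P$ moves continuously from $\beta_0$ to $\beta_1$. By (A.1), it stays in one fiber of $M$. Fibers are discrete by local injectivity, so $\beta_0=\beta_1$. The argument for $N_{Q,\beta}$ is the same, because convex combinations of positive odds are positive. ∎

### A.3 From signs to a projective map

In this subsection, $z:U\to\mathbb R^k$ is analytic with linearly independent components, and $[z,\partial z/\partial x']$ has rank at least three at some $x^\circ\in U$. By analyticity, the values of $z$ on any nonempty open set span $\mathbb R^k$.

Fix a three-dimensional subspace $E$ of the column space of this matrix at $x^\circ$. Call $(x^1,\dots,x^k)\in U^k$ a *frame* if the vectors $z(x^i)$ form a basis and any $k-3$ of them span a complement of $E$. Each of these conditions says that a nonzero analytic function on $U^k$ does not vanish. Frames are therefore open and dense.

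Given a frame, choose the basis in which $z(x^i)=e_i$. For every set $I$ of three indices, the subvector $z_I$ then satisfies

$$\operatorname{rank}\,[z_I,\ \partial z_I/\partial x'](x^\circ)=3.\tag{A.3}$$

**Lemma A.3.** *Let $s:U\to\mathbb R^k$ be analytic with linearly independent components. If $\Delta_s\Delta_z$ does not take both signs, there is an invertible matrix $A$ such that $s(x)\wedge Az(x)=0$ for all $x\in U$.*

*Proof.* Steps 1 and 2 treat $k=3$.

*Step 1: collinear points have dependent images.* Work on a small open set where $s\ne0$, one component of $z$ does not vanish, and the two ratios to that component have independent gradients. Dividing $z$ by that component preserves the hypothesis. After reordering, we have $z=(1,u')'$ in analytic local coordinates $x=(u,v)$, with $u\in\mathbb R^2$ and $(u,v)$ ranging over a product of balls.

Take three points whose $u$-coordinates are collinear and not all equal. Then $\Delta_z$ takes both signs in every neighborhood of the triple. Hence $\Delta_s=0$ at the triple.

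Apply this to $(u,v)$, $(u,\bar v)$ and an arbitrary third point with a different $u$-coordinate. The values of $s$ at the third point span $\mathbb R^3$, so $s(u,v)$ and $s(u,\bar v)$ are parallel. We may thus fix $v$ and regard $s$ as a function of $u$. Its values span $\mathbb R^3$ on every open set, and they span at most a plane on every line segment.

*Step 2: the planar case.* Put $\omega_s=\det[s,\partial_1s,\partial_2s]$. Suppose that $\omega_s\equiv0$. The direction of $s$ is then a nonconstant map of rank at most one. Near a point where the rank is one, the constant rank theorem shows that all its values are taken on a single transversal segment. The nearby values of $s$ would then lie in a plane, a contradiction.

Work on a ball where $\omega_s\neq0$. Replace $s$ by $\omega_s^{-1/3}s$, which makes $\omega_s=1$. Write

$$\partial_a\partial_bs=c^1_{ab}\,\partial_1s+c^2_{ab}\,\partial_2s+\kappa_{ab}\,s,\qquad a,b\in\{1,2\}.$$

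Since $s$ stays in a plane along each segment, $\det[s,\partial_hs,\partial_h^2s]=0$ for every direction $h$. Comparing coefficients in this cubic in $h$ gives

$$c^2_{11}=c^1_{22}=0,\qquad c^1_{11}=2c^2_{12},\qquad c^2_{22}=2c^1_{12}.$$

Differentiating $\omega_s=1$ gives $c^1_{11}+c^2_{12}=0$ and $c^1_{12}+c^2_{22}=0$. Thus all the coefficients $c$ vanish, and $\partial_a\partial_bs=\kappa_{ab}s$.

Equality of mixed derivatives now gives $\partial_2(\kappa_{11}s)=\partial_1(\kappa_{12}s)$ and $\partial_1(\kappa_{22}s)=\partial_2(\kappa_{12}s)$. Comparing the coefficients of $\partial_1s$ and $\partial_2s$ shows that every $\kappa_{ab}$ is zero. So $s=A(1,u')'$, and $A$ is invertible because $\omega_s=1$.

For the original maps, this gives $s\wedge Az=0$ on an open set. By analyticity, it holds on $U$.

*Step 3: general $k$.* Choose a frame at which $\Delta_s\ne0$, and choose bases so that $s(x^i)=z(x^i)=e_i$. For a triple $I$, fix the arguments indexed by $i\notin I$ at $x^i$. This shows that $\Delta_{s_I}\Delta_{z_I}$ does not take both signs.

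By (A.3) and the case $k=3$, we have $s_I\wedge A_Iz_I=0$ for an invertible $A_I$. Evaluating at $x^i$ for $i\in I$ shows that $A_I$ is diagonal. Taking $I$ to contain $1$ and $j$, we obtain $s_jz_1=c_js_1z_j$ with a constant $c_j\ne0$.

Put $A=\operatorname{diag}(1,c_2,\dots,c_k)$. Then $s=(s_1/z_1)Az$ on the dense set where $z_1\ne0$. The claim follows by continuity. ∎

### A.4 From a projective map to an index

Now let $z=\dot f(\cdot\,;\theta)$ for the model and parameter in Assumption 3. By continuity, the rank condition holds at an interior point.

By Lemmas A.2 and A.3, each gradient of the other model has the form $w(x)Az(x)$ with $A$ invertible. By Assumption 2(ii), $w$ is analytic and nowhere zero, so that gradient also satisfies the rank condition. Apply the two lemmas again, with that gradient in the role of $z$. We conclude that, for both models and all parameters,

$$\dot f(x;\theta)=w(x,\theta)A(\theta)z(x)\quad\text{on }\mathcal X,\tag{A.4}$$

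with $A(\theta)$ invertible and $w\ne0$.

Fix a frame and the basis with $z(x^i)=e_i$. By (A.4), the map $y(\theta)=(f(x^i;\theta))_{i\le k}$ is a local analytic diffeomorphism. A *box* is a product of open intervals, possibly unbounded.

**Lemma A.4.** *Suppose that $y$ maps an open set $\Theta_0$ bijectively onto a box. Then there is an analytic diffeomorphism $\xi$ from $\Theta_0$ onto a box $\Xi$ such that*

$$f(x;\theta)=F(x,z(x)'\xi(\theta)),$$

*where $F(x,\cdot)$ has a positive derivative on the interval $z(x)'\Xi$.*

*Proof.* Use $y$ as the parameter, and write $\partial_i=\partial/\partial y_i$. The gradient of $f(x^i;\cdot)$ is now $e_i$, so the matrix in (A.4) is diagonal. Choose $x^*$ at which no component of $z$ vanishes, and put $\alpha_i(y)=\partial_if(x^*;y)/z_i(x^*)$. After rescaling $w$,

$$\partial_if(x;y)=w(x,y)\,\alpha_i(y)\,z_i(x),\qquad w(x^*,y)=1.$$

The functions $w$ and $\alpha_i$ are analytic and nowhere zero. By connectedness, $w>0$. Evaluating at $x^i$ gives $\alpha_i>0$.

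For each $x$, the one-form $\omega=\sum_i\alpha_iz_i(x)\,dy_i$ equals $df/w$. Hence $\omega\wedge d\omega=0$. For distinct $i,j,l$, this reads

$$z_iz_l(\alpha_i\partial_j\alpha_l-\alpha_l\partial_j\alpha_i)+z_jz_i(\alpha_j\partial_l\alpha_i-\alpha_i\partial_l\alpha_j)+z_lz_j(\alpha_l\partial_i\alpha_j-\alpha_j\partial_i\alpha_l)=0.$$

By (A.3), the scalar multiples of the vectors $(z_i,z_j,z_l)(x)$ contain an open subset of $\mathbb R^3$. A quadratic form vanishing there is zero. Thus all three brackets vanish, and $\varphi_j=\partial_j\log\alpha_i$ is the same for every $i\ne j$.

Given $j$ and $l$, choose $i\notin\{j,l\}$, which is possible since $k\ge3$. This shows that $\partial_l\varphi_j=\partial_j\varphi_l$. Hence $\varphi_j=\partial_j\varphi$ for some analytic $\varphi$ on the box.

The positive function $e^{-\varphi}\alpha_i$ therefore depends on $y_i$ alone. Let $\xi_i(y_i)$ be an antiderivative of it. The map $y\mapsto\xi$ is an analytic diffeomorphism onto a box $\Xi$, and

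$$\partial f/\partial\xi=we^{\varphi}z(x).$$

Sections of $\Xi$ by hyperplanes are convex. So $f(x;\cdot)$ depends only on $z(x)'\xi$, with positive derivative. ∎

### A.5 Proofs of Proposition 1 and Theorem 1

Each parameter value has a neighborhood that $y$ maps bijectively onto a small box. Lemmas A.2(a) and A.4 thus prove Proposition 1.

Now suppose that Definition 1 holds on $\mathcal M$. Let $S=(0,\infty)$ for the odds model and $S=\mathbb R$ for the trend model. Take any points $\bar x^1,\dots,\bar x^k\in\mathcal X$ whose vectors $z(\bar x^i)$ are independent. We claim that

$$\bar y(\theta)=(f(\bar x^i;\theta))_{i\le k}\ \text{ is a diffeomorphism from }\Theta\text{ onto }S^k.\tag{A.5}$$

It is a local diffeomorphism by (A.4).

For surjectivity, take $\bar Q=\sum_i\delta_{\bar x^i}$. The vectors $\dot r_\gamma(\bar x^i)$ are independent, so (A.1) forces $\mu_{\beta_P}(\bar x^i)=m(\bar x^i)$ for all $i$. These values are arbitrary. Equation (A.2) does the same for arbitrary positive odds.

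For injectivity, take $Q_j\in\mathcal Q$ converging weakly to $\bar Q$. The injective maps of Lemma A.2(b) converge in $C^1$ on compact sets to an invertible matrix times $\bar y$. Suppose that this limit took the same value at two points. By the inverse function theorem, for large $j$ the approximating map would take that value in two disjoint balls around them. This is impossible, and (A.5) follows.

Lemma A.4 therefore applies with $\Theta_0=\Theta$. It remains to show that the links are onto and that $\Xi=\mathbb R^k$.

Since $z(x)\ne0$, every $x$ belongs to some tuple $(\bar x^i)$ as above. By (A.5), $F(x,\cdot)$ maps $z(x)'\Xi$ onto $S$. Since the links are injective, (A.5) also gives

$$\Xi=\{\xi:\ z(\bar x^i)'\xi\in z(\bar x^i)'\Xi\ \text{ for all }i\}.$$

If the box $\Xi$ had a facet with normal $e_j$, every such tuple would thus contain a point with $z(\bar x^i)$ parallel to $e_j$. But the points where $z$ is not parallel to $e_j$ form a nonempty open set, and a tuple can be chosen from that set. Hence $\Xi=\mathbb R^k$.

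Finally, in the parametrization by $\xi$, the function $F(x,u)=f(x;\,u\,z(x)/\|z(x)\|^2)$ is analytic. The models are a common-index pair. ∎

## Appendix B: Remaining proofs

### B.1 Proof of Proposition 2

Let $\mathcal Z$ be the smallest subspace containing $z(X)$ almost surely. By overlap, it is the same in the comparison group. Along any sequence $P_n\to P$, the comparison sample spans $\mathcal Z$ with probability tending to one. We may therefore work in $\mathcal Z$ and assume that $\mathbb E[(1-D)zz']$ is nonsingular.

*Population roots.* Each of the first three population equations in (3.1) has the form

$$\int\{F(x,z'b)-g(x)\}\,z\,d\nu=0.$$

Here $(F,g)$ is $(G,m)$ or $(R,r_0)$, and $\nu$ is the comparison group's covariate measure times a positive continuous weight. The left side is the gradient in $b$ of a function with positive definite Hessian.

Along a ray $b=th$, the derivative of this function is $\int\{F(x,tz'h)-g\}\,z'h\,d\nu$. Since the link is onto, the integrand increases with $t$ to a positive, possibly infinite, limit wherever $z'h\ne0$. So the derivative is eventually positive along every ray. The function therefore has a unique minimizer. Strict convexity also shows that the sample equations have at most one root.

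If the trend model is correct, uniqueness makes both $\tilde\beta_P$ and $\beta_P$ equal to the true value. If the odds model is correct, the same holds for $\gamma_P$. This gives Definition 1(a).

*Expansion.* Stack the parameters as $\vartheta=(\lambda,\tilde\beta,\gamma,\beta,\tau)$, omitting $\lambda$ for panels. The population Jacobian is block triangular with nonsingular diagonal blocks.

Near $\vartheta_P$, the estimating functions and their first two derivatives have a square-integrable envelope. Under $P_n$, both the population and the sample equations therefore converge in $C^1$ near $\vartheta_P$ to the population equations under $P$, the latter in probability. By the inverse function theorem and uniqueness, $\vartheta_{P_n}\to\vartheta_P$, and a consistent sample root exists with probability tending to one. A Taylor expansion at $\vartheta_{P_n}$ gives the usual linear representation.

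*No estimation effect.* Consider the last population equation at any law in $\mathcal M$. It does not involve $\tilde\beta$. Its derivative in $\gamma$ is zero by the third equation. Its derivative in $\beta$ is

$$-\mathbb E[\{D-(1-D)r_{\gamma_P}\}\,\dot\mu_{\beta_P}].$$

This vanishes if the odds are correct. If the trend is correct, it vanishes by the second equation, because $\tilde\beta_P=\beta_P$. Estimating $\lambda$ contributes a constant multiple of $T-\lambda$.

The influence function thus has the form (2.2). Uniform integrability follows from the envelope and the boundedness of $dP_n/dP$. ∎

### B.2 Proof of Theorem 2

*Step 1: a simplex.* We find a nondegenerate simplex $\Sigma\subset U$ and a nonzero $g=h'\dot\mu_\beta$ vanishing at its $d+1$ vertices. If $\dim\mathcal T_\beta>d+1$, any simplex will do.

Otherwise, let $s$ be a basis of $\mathcal T_\beta$ and let $z=(1,x')'$. If no such simplex existed, $\Delta_s$ would be nonzero wherever $\Delta_z\ne0$.

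The set $\{\Delta_z>0\}\subset U^{d+1}$ is connected. Indeed, a simplex can be shrunk and translated within the convex set $U$, and the matrices with positive determinant form a path-connected set. So $\Delta_s\Delta_z$ would have one sign on this set. Exchanging two points shows that it would have the same sign on $\{\Delta_z<0\}$. Lemma A.3 would then give $\mathcal T_\beta=w\mathcal A$, contrary to assumption.

*Step 2: a family of laws.* Let $\nu_0$ be uniform on the vertices. Since $g$ is analytic and nonzero, there is a probability measure $\nu$ with a positive density on $\Sigma$ and $\int g\,d\nu\ne0$.

Put $\delta=1/(2K)$ and $P(D=1)=1/2$. Give the treated and comparison groups the covariate laws

$$Q_1=\tfrac12\nu+\tfrac12\nu_0,\qquad Q_0=\delta\nu+(1-\delta)\nu_0.$$

Then $1/2\le r_0\le K$ for $K\ge1$.

For $0\le u\le\sqrt\delta$, define $P_u$ by letting $Y_0=0$ and $Y_1\in\{-L,L\}$. The conditional mean of $Y_1$ is zero for treated units and $\mu(X;\beta+uh)$ for comparison units. Choose $L$, independently of small $\delta$, to exceed the absolute values of these means by at least one. The trend model is correct under each $P_u$.

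Below, the constants do not depend on $\delta$, $u$, $n$ or the estimators. We have $\tau'(0)=-\frac12\int g\,d\nu\ne0$. Hence $|\tau'(u)|\ge c_0>0$ on $[0,\sqrt\delta]$ for small $\delta$.

The derivative $\partial_u\mu(x;\beta+uh)$ is bounded on $\Sigma$ and is $O(u)$ at the vertices. The Fisher information of one observation is therefore

$$I(u)=\frac12\int\frac{\{\partial_u\mu(x;\beta+uh)\}^2}{L^2-\mu(x;\beta+uh)^2}\,dQ_0\le C_1\delta.$$

*Step 3: the interval is short.* For every $\gamma$, the maximum of $r_\gamma$ over $\Sigma$ is attained at a vertex. Hence, with probability tending to one,

$$\max_i\hat w_{0,i}\le\Big(\min_{v\text{ a vertex}}\mathbb E_n[(1-D)1\{X=v\}]\Big)^{-1}\le5(d+1),\qquad\max_i\hat w_{1,i}\le3.$$

Outcomes are bounded and the fitted trend is consistent. So $\hat V^{1/2}\le C_2+3|\hat\tau-\tau(u)|$ with $P_u$-probability tending to one. On that event, for $n\ge36c^2$, coverage implies the event

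$$E_{n,u}=\{|\hat\tau-\tau(u)|\le2cC_2/\sqrt n\}.$$

*Step 4: a short interval rarely covers.* We use an $L^1$ version of the van Trees argument. Let $q_u$ be the density of the sample under $P_u$, with respect to a common dominating measure. For each sample, the set of $u$ for which $E_{n,u}$ occurs has length at most $C_3/\sqrt n$. Also,

$$\sup_uq_u\le\delta^{-1/2}\int_0^{\sqrt\delta}q_u\,du+\int_0^{\sqrt\delta}|\partial_uq_u|\,du.$$

By the Cauchy–Schwarz inequality, the integral of $|\partial_uq_u|$ over samples is at most $\sqrt{nI(u)}$. Consequently,

$$\delta^{-1/2}\int_0^{\sqrt\delta}P_u(E_{n,u})\,du\le\frac{C_3}{\sqrt{n\delta}}\Big(1+\sqrt\delta\,\sqrt{nC_1\delta}\Big)\longrightarrow C_3\sqrt{C_1\delta}.$$

By Fatou's lemma, some fixed $u$ satisfies $\liminf_nP_u(E_{n,u})\le C_3\sqrt{C_1\delta}$. Step 3 transfers this bound to the coverage probability. ∎

### B.3 Proofs for Section 4

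*Proof of Corollary 1.* Assumption 2(i) and (ii) are immediate. For (iii), convergence of the fitted functions in $L^2$ implies convergence of the linear indices in measure. The indices lie in a finite-dimensional space, so their coefficients converge.

If the property is attainable, differentiating (2.4) gives $\operatorname{span}Z=w\operatorname{span}V$ for a positive function $w$. Since $1\in\operatorname{span}Z$, the function $\ell=1/w$ lies in $\operatorname{span}V$. Conversely, the stated condition gives (2.4) with $z=V$, $R(x,u)=\exp\{u/\ell(x)\}$ and $G(x,u)=u$. ∎

*Verification of Example 1.* Use (3.1) with $z=(1,x_1)'$. If the comparison sample has a single covariate value, use intercepts only. This handles degenerate $X$, so suppose that $X$ is nondegenerate.

Under weights proportional to $x_1^{\gamma_1}$, the comparison group's mean of $x_1$ has derivative $\operatorname{Cov}(x_1,\log x_1)>0$ in $\gamma_1$. This mean ranges over the interior of the convex hull of the support. By overlap, that interior contains the treated mean. The second population equation thus has a unique root, with the intercept matching total mass.

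The third equation is linear. Its matrix, like the Jacobian of the second equation, has determinant proportional to the same covariance. The sample equations have at most one root for the same reasons. The rest of Section B.1 applies unchanged. ∎

*Proof of Corollary 2.* (a) Choose $b_0=0$ and $a_0$ with $H'(a_0)\ne0$. Choose $(a_1,b_1)$ so that $g(x)=H'(a_1+x'b_1)$ is not constant. Then $\mathcal T_\beta=\mathcal A+g\mathcal A$. If $g\mathcal A\subset\mathcal A$, both $g$ and $g^2$ would be affine, so $g$ would be constant. Hence $\dim\mathcal T_\beta>d+1$.

(b) Otherwise, Theorem 1 gives (2.4). Write $G^{-1}(x,\cdot)$ for the inverse link. For all real $a$, $b$ and $\varepsilon$, the function

$$x\mapsto G^{-1}\big(x,\ H(a+\varepsilon+bx_1)-H(a+bx_1)\big)$$

lies in $\operatorname{span}z$. This space is finite-dimensional, so it is closed under pointwise limits.

Differentiate once in $\varepsilon$ and $j$ times in $b$, at $\varepsilon=b=0$. It follows that $H^{(j+1)}(a)\,x_1^j\,\kappa(x)$ lies in $\operatorname{span}z$, where $\kappa(x)>0$ is the derivative of $G^{-1}(x,\cdot)$ at zero.

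Since $H$ is not a polynomial, for every $j$ there is an $a$ with $H^{(j+1)}(a)\ne0$. Thus $\operatorname{span}z$ contains all the linearly independent functions $x_1^j\kappa(x)$, $j\ge0$. This contradicts its finite dimension. ∎

## References

Benkeser, D., Carone, M., van der Laan, M. J., and Gilbert, P. B. (2017), "Doubly robust nonparametric inference on the average treatment effect," *Biometrika*, 104.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y., and Wellner, J. A. (1993), *Efficient and Adaptive Estimation for Semiparametric Models*, Johns Hopkins University Press.

Ghosh, S., and Tan, Z. (2022), "Doubly robust semiparametric inference using regularized calibrated estimation with high-dimensional data," *Bernoulli*, 28; arXiv:2009.12033.

Graham, B. S., Pinto, C., and Egel, D. (2012), "Inverse probability tilting for moment condition models with missing data," *Review of Economic Studies*, 79.

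Kim, J. K., and Haziza, D. (2014), "Doubly robust inference with missing data in survey sampling," *Statistica Sinica*, 24.

Mairhuber, J. C. (1956), "On Haar's theorem concerning Chebychev approximation problems having unique solutions," *Proceedings of the American Mathematical Society*, 7.

Müller, S., Hofbauer, J., and Regensburger, G. (2019), "On the bijectivity of families of exponential/generalized polynomial maps," *SIAM Journal on Applied Algebra and Geometry*, 3.

Pereira, J. V., and Perrone, C. (2010), "Germs of integrable forms and varieties of minimal degree," *Bulletin des Sciences Mathématiques*, 134.

Rotnitzky, A., Smucler, E., and Robins, J. M. (2021), "Characterization of parameters with a mixed bias property," *Biometrika*, 108.

Sant'Anna, P. H. C., and Zhao, J. (2020), "Doubly robust difference-in-differences estimators," *Journal of Econometrics*, 219.

Shiffman, B. (1995), "Synthetic projective geometry and Poincaré's theorem on automorphisms of the ball," *L'Enseignement Mathématique*, 41.

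Shook-Sa, B. E., et al. (2025), "Double robust variance estimation with parametric working models," *Biometrics*, 81; arXiv:2404.16166.

Smucler, E., Rotnitzky, A., and Robins, J. M. (2019), "A unifying approach for doubly-robust $\ell_1$ regularized estimation of causal contrasts," arXiv:1904.03737.

Tan, Z. (2020), "Model-assisted inference for treatment effects using regularized calibrated estimation with high-dimensional data," *Annals of Statistics*, 48.

van der Laan, L., Luedtke, A., and Carone, M. (2024), "Doubly robust inference via calibration," arXiv:2411.02771.

Vermeulen, K., and Vansteelandt, S. (2015), "Bias-reduced doubly robust estimation," *Journal of the American Statistical Association*, 110.

Wu, H., Shao, L., et al. (2025), "Why is the double-robust estimator for causal inference not doubly robust for variance estimation?" arXiv:2511.17907.
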